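# The Price of Growing Binary Space Partitioning Forests Online with Bounded Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The online Binary Space Partitioning (BSP) Forest cuts along two coordinates at a time and leaves blocks of at most three datapoints uncut. We ask how accurate such a design can be when only the leaf size limits the trees. We consider all label-independent forests with bounded leaves that insert at most one cut per arrival and are invariant to the order of the data. The task is Lipschitz regression on $[0,1]^d$, with Gaussian noise and a feature density bounded above and below. Cuts in $k\ge2$ coordinates force an $L^p$ risk of at least $n^{-1/(d+p/(k-1))}$, up to logarithms. This is polynomially worse than minimax when $p>2(k-1)$. For $k=p=2$, the mean squared error is at least of order $(\log n/n)^{2/(d+2)}$. Away from the boundary, and with enough trees, the polynomial loss and this logarithmic loss are both sharp. Under the same conditions, for each finite $p\ge2$, a batch forest with two-coordinate cuts and one datapoint per leaf attains the minimax rate.

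## 1 Introduction

The BSP-Tree process (Fan et al., 2018, 2019) divides a convex domain by random hyperplanes, each involving two coordinates. Fan et al. (2020) turned it into an online forest. Their trees ignore the labels, absorb one datapoint at a time, and have a distribution that does not depend on the order of arrival. Two devices limit their growth. A budget of order $n^{1/(d+2)}$ gives the minimax rate for Lipschitz regression. A stopping rule leaves blocks of at most three datapoints uncut, and is proposed as a guard against overfitting when the budget is too large.

This raises two questions. (1) *Accuracy:* if the stopping rule is the only limit, how small can the risk be made by redesigning the cuts? (2) *Cost of online growth:* the online and batch BSP-Trees have the same distribution, so online growth appears to be free. Is it also free for the best forest of this kind?

In this paper we answer both questions for order-invariant online forests with bounded leaves. The table shows the best $L^p$ risk with cuts in $k\ge2$ coordinates, under the assumptions of Section 3. The lower bounds hold on the whole cube and on interior cubes. The upper bounds are proved on interior cubes, with at least $n$ trees.

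| | Online | Batch |
|---|---|---|
| $k=p=2$ | $(\log n/n)^{1/(d+2)}$ | $n^{-1/(d+2)}$ |
| $p>2(k-1)$ | $n^{-1/(d+p/(k-1))}$, up to logarithms | $n^{-1/(d+2)}$ |
| $2\le p<2(k-1)$ | $n^{-1/(d+2)}$ | $n^{-1/(d+2)}$ |

In particular, the online exponent for two-coordinate cuts is $1/(d+p)$. When $p>2(d-1)$, even arbitrary hyperplanes cannot match the batch rate.

The gap has a geometric cause. A new datapoint often lands well inside its leaf, and one cut can remove only half of a symmetric neighbourhood. These neighbourhoods overlap across trees, so the noise in its label is not averaged out. A batch tree can instead place datapoints at the tips of thin wedges, which barely overlap.

## 2 The BSP-Tree Process

In the BSP-Tree process, each block waits an exponential time whose rate is the total perimeter of its projections on the coordinate planes. It is then split by a random hyperplane whose normal lies in one of these planes. The budget $\tau$ is the time at which the process stops.

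Any recursive partition $\mathcal P$ drawn independently of the data can be *pruned* with leaf size $m$. We keep a cut exactly when its block holds more than $m$ datapoints, with some on each side. Queries are routed by the kept cuts, so no leaf is empty. By self-consistency, the tree distribution specified by Fan et al. (2020) is the pruned BSP-Tree process with $m=3$. Pruning has the following property.

**(P)** If a block of $\mathcal P$ contains $x$ and more than $m$ datapoints, then it contains all datapoints in the leaf of $x$.

Indeed, any other datapoint is separated from the block by the cut of an ancestor, and that cut is kept.

## 3 Online Forests with Bounded Leaves

Fix $d\ge2$, $2\le k\le d$, $2\le p<\infty$ and $m\ge1$. The features $X_1,\dots,X_n$ are i.i.d. with a density between $1/\kappa$ and $\kappa$ on $[0,1]^d$. The labels are $Y_i=g(X_i)+\sigma\varepsilon_i$, with independent standard Gaussian noise and $\sigma>0$.

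A *$k$-tree* is a recursive partition of the cube by hyperplanes whose normals are $k$-sparse, meaning that they have at most $k$ nonzero entries. It is built from the features and auxiliary randomness, and each leaf holds between $1$ and $m$ datapoints. A forest averages the leaf means of $M$ trees, which gives
$$\widehat g(x)=\sum_iW_i(x)Y_i,\qquad W_i\ge0,\quad\sum_iW_i=1.$$

The query $X$ is independent of everything else and uniform on $\Omega=[\eta,1-\eta]^d$, for a fixed $\eta\in[0,1/2)$. The risk is
$$\mathcal R_p=\sup_{g\ 1\text{-Lipschitz}}\big(\mathbb E|\widehat g(X)-g(X)|^p\big)^{1/p}.$$
No estimator has risk of smaller order than $n^{-1/(d+2)}$ (Stone, 1982). Constants $c,C>0$ depend only on $d,p,m,\kappa,\sigma,\eta$, and $n$ is large in terms of these. For a set $A$, $|A|$ is its volume.

**Online trees:** *Inserting a cut* at a node splits its region by a hyperplane. One side becomes a leaf and the other keeps the old subtree. A sequence of $k$-trees $T_1,T_2,\dots$ is *online* if:

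- **(O1)** $T_n$ is computed from $X_1,\dots,X_n$ and auxiliary randomness, by inserting at most one cut into $T_{n-1}$;
- **(O2)** the conditional distribution of the partition $T_n$ given $X_1,\dots,X_n$ does not depend on their order.

A forest is online if each of its trees is. Cuts may depend on all features seen so far, and the trees may be dependent.

If $\mathcal P$ has $k$-sparse normals and eventually separates all datapoints, its pruning is online. Condition (O2) is clear, and kept cuts remain kept. A newly kept cut lies on the path of $X_n$. Either its block previously held exactly $m$ points, or $X_n$ is alone on its side. In both cases the next block on the path holds at most $m$ points, so no further cut is added. The class therefore includes the BSP-Forest with infinite budget. That particular forest is inconsistent.

**Proposition 1.** *A forest of pruned BSP-Trees with budget $\tau_n\ge n^{1/d}$ has $\mathcal R_2\ge c$, for every $M$.*

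**Lower bounds:** Draw an index $I$ with probabilities $W_i(X)$. We call $Z=X-X_I$ the *displacement* and write $q$ for its density. The next lemma is the only place where the lower bounds use (O1) and (O2).

**Lemma 1 (Symmetric core).** *There are constants $c_0,c_1\in(0,1)$ with the following property. Let $\mathcal B_h$ be the family of origin-symmetric convex polytopes in $[-h,h]^d$ with volume $c_1/n$ and $k$-sparse facet normals. If an online forest of $k$-trees has $\mathcal R_p\le c_0h$, then every even measurable $\phi\ge0$ satisfies*
$$\int q\phi\ \ge\ c\inf_{B\in\mathcal B_h}\frac1{|B|}\int_B\phi .$$

Sparse normals force these polytopes to overlap, which gives our main result.

**Theorem 1.** *Every online forest of $k$-trees, with any number of trees, satisfies*
$$\mathcal R_p\ge c\,n^{-1/(d+p/(k-1))}(\log n)^{-(d-1)}.\tag{1}$$
*If $k=2$, it also satisfies*
$$\mathcal R_2\ge c\,(\log n/n)^{1/(d+2)}.\tag{2}$$

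**Sharpness:** We obtain matching exponents by pruning a dyadic grid that is refined much faster in one random oblique direction.

**Theorem 2.** *Let $\eta>0$ and $\gamma=\max\{2,p/(k-1)\}$. Put $\Lambda=\log n$ if $p=2(k-1)$, and $\Lambda=1$ otherwise. There is an online forest of $k$-trees with*
$$\mathcal R_p\le C(\Lambda/n)^{1/(d+\gamma)}+CM^{-1/2}.$$

**Batch trees:** Without the online conditions, two coordinates suffice for every $p$.

**Theorem 3.** *Let $\eta>0$. For each finite $p\ge2$ there is a forest of $2$-trees, built from all $n$ features at once and with exactly one datapoint per leaf, such that*
$$\mathcal R_p\le Cn^{-1/(d+2)}+CM^{-1/2}.$$

Each tree rotates a line about a datapoint until it meets another, cuts off the swept wedge, and continues from the new point. The main work is to keep these lines nearly parallel. All proofs are in the appendix.

## 4 Related Work

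Online insertion of cuts with an order-invariant distribution comes from the Mondrian Forest (Lakshminarayanan et al., 2014). Minimax rates under a tuned budget were proved for Mondrian Forests by Mourtada et al. (2017), for BSP-Forests by Fan et al. (2020), and for all iteration-stable (STIT) tessellations by O'Reilly and Tran (2024). In these results a typical leaf holds polynomially many datapoints.

For bounded leaves, Lin and Jeon (2006) showed that label-independent axis-aligned forests have mean squared error at least of order $(\log n)^{-(d-1)}$. Our proof of (1) borrows their idea that boxes of small volume lie in a common hyperbolic region. Lemmas 1 and 3 make this idea usable for oblique cuts, and Theorem 3 shows that some condition on how the trees are built is necessary. Arnould et al. (2023) proved that interpolating median forests are consistent at a logarithmic rate. Tang et al. (2018) showed that deep forests fail when their weights are too local, and Proposition 1 is an instance of that mechanism.

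Outside forests, Belkin et al. (2019) obtained minimax squared error with interpolating singular kernels. Wang and Scott (2022) built consistent interpolating classifiers from weighted hyperplane arrangements. We know of no earlier separation between the rates of online and batch forests with bounded leaves.

Several geometric tools below are classical. The symmetric core is a Macbeath region, whose volume we average as in Stein (1956). The logarithm in (2) and the overlap bound in Lemma 4 parallel the Kakeya estimate of Córdoba (1977). Rotating a supporting line is the gift-wrapping step of Jarvis (1973).

## 5 Conclusion & Future Work

For label-independent, order-invariant online forests with two-coordinate cuts, a bounded leaf size cannot replace the budget. It costs a logarithm in $L^2$ and a power of $n$ in every higher $L^p$. Away from the boundary, batch construction removes both losses.

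We have not determined the logarithmic factors for $p\ge2(k-1)$, except when $k=p=2$. It also remains open whether the upper bounds extend to the boundary, and whether Theorem 1 holds without (O2) or with label-dependent cuts.

## A Proof of Lemma 1

**Lemma 2 (Displacement).** *Any label-independent forest with nonempty leaves satisfies, for all $h>0$,*
$$\mathcal R_p^p\ge c\,n^{1-p}\int q^p,\qquad \mathbb P(|Z|>h)\le 6\sqrt d\,\mathcal R_p/h .$$

*Proof.* Set $W_i=0$ outside $\Omega$. Then
$$q(z)=|\Omega|^{-1}\sum_i\mathbb E\,W_i(X_i+z).\tag{3}$$
By Jensen's inequality,
$$\int q^p\le Cn^{p-1}\,\mathbb E\sum_iW_i(X)^p\le Cn^{p-1}\,\mathbb E\Big(\sum_iW_i(X)^2\Big)^{p/2}.$$
For $g=0$, the prediction is conditionally Gaussian with variance $\sigma^2\sum_iW_i(X)^2$. This proves the first claim.

If $g$ is $L$-Lipschitz, averaging over the noise gives $\mathbb E|g(X)-\sum_iW_i(X)g(X_i)|\le L\mathcal R_p$. For $g(x)=\cos(\omega\cdot x/h+\theta)$, it follows that
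$$\mathbb E\big[g(X)(g(X)-g(X_I))\big]\le|\omega|\mathcal R_p/h.$$
Average over $\theta$ uniform on $[0,2\pi]$ and $\omega$ standard Gaussian in $\mathbb R^d$. This yields
$$\tfrac12\mathbb E\big(1-e^{-|Z|^2/(2h^2)}\big)\le\sqrt d\,\mathcal R_p/h.$$
The second claim follows because $2/(1-e^{-1/2})<6$. ∎

*Proof of Lemma 1.* Choose one of the $M$ trees uniformly. Let $A$ be the closure of the intersection of $\Omega$ with the leaf of $T_{n-1}$ containing $X_n$. If $X_n\in\Omega$, put
$$B_0=\lambda\big((A-X_n)\cap(X_n-A)\big),\qquad\lambda^d=\min\{1,1/(n|A|)\}.$$
Otherwise let $B_0$ be empty. This set is symmetric and convex, has $k$-sparse facet normals, and satisfies $|B_0|\le1/n$.

The substitution $(y,z)\mapsto(y+z,y-z)$ gives
$$\int_A|(A-y)\cap(y-A)|\,dy=2^{-d}|A|^2.$$
The leaves of $T_{n-1}$ divide $\Omega$ into at most $n$ sets $A$. Those of volume at least $|\Omega|/(2n)$ cover at least half of $\Omega$. Since $X_n$ is independent of $T_{n-1}$,
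$$n\mathbb E|B_0|\ge\frac{2^{-d}}\kappa\,\mathbb E\sum_A|A|\min\{n|A|,1\}\ge\frac{2^{-d}|\Omega|^2}{4\kappa}=:4c_1.$$

By (O1), up to null sets, the leaf of $X_n$ in $T_n$ contains the intersection of $A$ with a closed half-space containing $X_n$. So for almost every $z\in B_0$, at least one of $X_n\pm z$ lies in this leaf. There the tree gives $Y_n$ weight at least $1/m$. By (O2), the $n$ terms in (3) are equal. Hence every even $\phi\ge0$ satisfies
$$\int q\phi\ge\frac n{2m}\,\mathbb E\int_{B_0}\phi.\tag{4}$$

Let $B_1=B_0\cap[-h,h]^d$. By (4) and Lemma 2, for small enough $c_0$,
$$n\mathbb E|B_0\setminus B_1|\le2m\,\mathbb P(|Z|>h)\le2c_1.$$
Thus $n\mathbb E|B_1|\ge2c_1$. As $n|B_1|\le1$, we have $n|B_1|\ge c_1$ with probability at least $c_1$. On that event, a contraction of $B_1$ about the origin belongs to $\mathcal B_h$. Now apply (4). ∎

## B Proof of Theorem 1

**Lemma 3 (Inscribed box).** *Let $B\subseteq[-h,h]^d$ be an origin-symmetric convex polytope of positive volume with $k$-sparse facet normals. Let $r_i=\max\{t:te_i\in B\}$. Then $B$ contains $\prod_i[-r_i/d,r_i/d]$, and*
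$$\prod_i\frac{r_i}h\ge\Big(\frac{|B|}{(2h)^d}\Big)^k.$$

*Proof.* The box lies in the convex hull of the points $\pm r_ie_i$. For the inequality, take $h=1$. A facet through $r_ie_i$ gives a $k$-sparse vector $u^i$ with $u^i_i=1/r_i$ and $|u^i\cdot z|\le1$ on $B$.

Repeatedly select the remaining index $i$ with smallest $r_i$, and delete all indices in the support of $u^i$. Let $S$ be the selected set. In the order of selection, the matrix $(u^i_j)_{i,j\in S}$ is triangular. The linear map
$$z\mapsto\big((u^i\cdot z)_{i\in S},\,(z_j)_{j\notin S}\big)$$
therefore has absolute determinant $\prod_{i\in S}r_i^{-1}$. It maps $B$ into $[-1,1]^d$, so $|B|\le2^d\prod_{i\in S}r_i$.

Selecting $i$ deletes at most $k$ remaining indices $j$, each with $r_i\le r_j\le1$. Hence $\prod_jr_j\ge\prod_{i\in S}r_i^k$. ∎

*Proof of (1).* Let $h=n^{-1/(d+p/(k-1))}$. We may assume $\mathcal R_p\le c_0h$. Put
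$$v=h^d(nh^d)^{-k}=h^p/n,\qquad D=\Big\{z\in[-1,1]^d:\prod_i|z_i|\le v\Big\}.$$
Then $|D|=2^dv\sum_{j<d}\log^j(1/v)/j!\le Cv(\log n)^{d-1}$.

By Lemma 3, every $B\in\mathcal B_h$ contains a centred axis-parallel box of volume $cv$. We can take $c\le1$, so that this box lies in $D$. Lemma 1 with $\phi=\mathbf 1_D$ gives $\int_Dq\ge cnv$. By Lemma 2 and Hölder's inequality,
$$\mathcal R_p^p\ge c\,n^{1-p}(nv)^p|D|^{1-p}\ge c\,h^p(\log n)^{-(d-1)(p-1)}.\qquad∎$$

*Proof of (2).* Let $h=(\log n/n)^{1/(d+2)}$, and assume $\mathcal R_2\le c_0h$. Put $w=dn^{-1/d}$, so that $\log(1+h/w)\asymp\log n$. Define
$$\phi(z)=\mathbf 1_{[-h,h]^d}(z)\sum_{i<j}\frac1{w+(z_i^2+z_j^2)^{1/2}}.$$
Polar coordinates give $\int\phi^2\le Ch^{d-2}\log n$.

Let $B\in\mathcal B_h$. The box in Lemma 3 has volume at most $1/n$, so some $r_i\le w$. A facet through $r_ie_i$ has a unit normal $u$ in some coordinate plane $(i,j)$, and $|u\cdot z|\le w$ on $B$. Let $u'$ be a unit vector orthogonal to $u$ in that plane. On $B$,
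$$\phi(z)\ge(2w+|u'\cdot z|)^{-1}.$$
By symmetry and Brunn's theorem, for $z$ uniform in $B$ the variable $|u'\cdot z|$ has a nonincreasing density on $[0,2h]$. Therefore
$$\frac1{|B|}\int_B\phi\ge\frac1{2h}\int_0^{2h}\frac{dt}{2w+t}\ge\frac{c\log n}h.$$
Lemma 1 and the Cauchy–Schwarz inequality give $\int q^2\ge ch^{-d}\log n$. By Lemma 2, $\mathcal R_2^2\ge c\log n/(nh^d)=ch^2$. ∎

## C Proof of Theorem 2

In both constructions, each tree is a function of the features and of its own independent uniform vector $a=(a_2,\dots,a_k)\in[0,1]^{k-1}$. For the displacement $Z$ of a single tree, define
$$\ell_a(z)=z_1+\sum_{i=2}^ka_iz_i,\qquad\alpha=\min\Big\{1,\frac{|\ell_a(Z)|}{\max_{2\le i\le k}|Z_i|}\Big\}.$$

**Lemma 4 (Angle bound).** *Such a forest satisfies*
$$\mathcal R_p\le C\big(\mathbb E|Z|^p+\mathbb E\alpha^{p/2}\big)^{1/p}+CM^{-1/2}.$$

*Proof.* By Jensen's inequality, the noiseless error has $L^p$ norm at most $(\mathbb E|Z|^p)^{1/p}$. The noise term has $L^p$ norm $C(\mathbb E|W|^p)^{1/p}$, where $W=(W_i(X))_i$.

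Condition on the features and $X$. Then $W$ is an average of $M$ i.i.d. vectors of Euclidean norm at most one, with mean $\bar W$. We have $\mathbb E|W-\bar W|\le M^{-1/2}$, and the bounded differences inequality gives $\mathbb E|W-\bar W|^p\le CM^{-p/2}$.

Under the same conditioning, take two independent copies $(a,I,\alpha)$ and $(a',I',\alpha')$. By symmetry,
$$|\bar W|^2=\mathbb P(I=I')\le2\,\mathbb P(I=I',\ \alpha'\le\alpha).$$
If $\alpha<1$, the last event implies $|\ell_{a'}(Z)|\le\alpha\max_{2\le i\le k}|Z_i|$. Given the first copy, this has probability at most $2\alpha$. The bound $2\alpha$ is trivial when $\alpha=1$. Thus $|\bar W|^2\le4\,\mathbb E[\alpha\mid X,X_1,\dots,X_n]$, and Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* For $j\ge0$, let $h_j=2^{-j}$. Put $\Lambda_j=j+1$ if $p=2(k-1)$, and $\Lambda_j=1$ otherwise. Let $w_j$ be the largest power of two not exceeding $h_j^{1+\gamma}/\Lambda_j$.

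In round $j$, cut every block at the multiples of $w_j$ in $\ell_a$ and at the multiples of $h_j$ in $x_2,\dots,x_d$, in a fixed order. Pruning this partition gives an online $k$-tree.

Let $A_j$ be the block of $X$ after round $j$, and put $\nu_j=nw_jh_j^{d-1}$. The diameter of $A_j$ is at most $Ch_j$, and $c\le\nu_{j+1}/\nu_j\le1/2$. Since $\eta>0$, there is a constant $j_0$ such that for $j\ge j_0$ the block $A_j$ is a full sheared box of volume $\nu_j/n$. Given $X$ and $a$, the probability that $A_{j+1}$ holds at most $m$ of any specified $n-1$ datapoints is then at most $Ce^{-c\nu_j}$.

Except with probability $Ce^{-cn}$, there is a last round $J\ge j_0$ in which $A_J$ holds more than $m$ datapoints. By (P), $X_I\in A_J$. Hence
$$\mathbb E[|Z|^p;J=j]\le Ch_j^pe^{-c\nu_j}.$$
Summing over the possible values of $I$, and using the independence of each datapoint from the others, also gives
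$$\mathbb E[\alpha^{p/2};J=j]\le Ce^{-c\nu_j}\nu_j\int_{[-1,1]^{k-1}}\min\{1,\epsilon_j/\|u\|_\infty\}^{p/2}\,du,$$
where $\epsilon_j=w_j/h_j$. The integral has order $\epsilon_j^{\min\{p/2,k-1\}}$, with an extra factor $\log(e/\epsilon_j)$ when $p/2=k-1$. By the choice of $w_j$, it is at most $Ch_j^p$ in every case.

Let $j_*$ be the last index with $\nu_{j_*}\ge1$. Then
$$\mathbb E|Z|^p+\mathbb E\alpha^{p/2}\le Ce^{-cn}+C\sum_jh_j^p(1+\nu_j)e^{-c\nu_j}\le Ch_{j_*}^p.$$
Finally $h_{j_*}\asymp(\Lambda/n)^{1/(d+\gamma)}$, and Lemma 4 applies. ∎

## D Proof of Theorem 3

We first work with a finite point set in the strip $0\le s\le1$ of the $(s,t)$-plane. The points have distinct $s$-coordinates, and no three are collinear. We call $t$ the *height*. The *elevation* of $R$ from $P$ is $(t_R-t_P)/|s_R-s_P|$.

Band $b\in\mathbb Z$ is the square $[0,1]\times[b,b+1]$. It is *good* if it holds exactly two points and the line through them stays in the band across the strip.

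Fix $N=\lceil2p\rceil+d$. For an integer $K\ge5$, put $H_i=K^{3i}$ and $H=H_{N+1}$. We call $H$ *admissible* for band $0$ if the following hold.

- **(a)** Each of the bands $0,\dots,H-1$ holds at most $K$ points, and any $K$ consecutive ones include a good band.
- **(b)** For every point $P$ of height in $[0,H]$ and every integer $r\in[0,H]$, some point has elevation from $P$ in $(r,r+K)$.
- **(c)** For some $1\le i\le N$, the points of height in $[H_i,H_{i+1}]$ have $s$-coordinates at least $H^{-3}$ apart.

Admissibility for other bands is defined by translation. For now, a point on a cut may be assigned to either side.

**Lemma 5 (Wedge partition).** *Suppose band $0$ is good and $H$ is admissible for it. Then there is a good band among $1,\dots,H-1$ with the following property. Assign to the block between the two good lines its interior points and one point from each line. The block can be recursively cut, by lines through two of its points, into leaves with one point each. Every $(s,t)$ in the leaf of $P$ satisfies*
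$$|t-t_P|\le H^4|s-s_P|.\tag{5}$$

*Proof.* We arrange that each leaf lies above one line through its point and below another, both of absolute slope at most $H^4$. This implies (5). Take $i$ from (c).

*First phase.* We maintain a pivot $P$ and a line $L$ through it, with all other remaining points strictly above $L$. Initially $L$ is the line of band $0$, whose absolute slope is at most $1$. The remaining points are the pivot on $L$ and all points above $L$. While some remaining point has height below $H_i$, do the following:

1. Find the remaining point $R\ne P$ of least elevation $e$ from $P$.
2. Cut along $PR$, and make the part below it the leaf of $P$.
3. Remove $P$, and continue with pivot $R$ and line $PR$.

We check that all other remaining points are above $PR$. By symmetry, suppose $R$ is to the right of $P$. Points on the right are above $PR$ by minimality. If $e\ge0$, points on the left have elevation at least $e\ge-e$, so they are above it too. If $e<0$, the slope $\lambda$ of $L$ satisfies $\lambda<e<0$. Points on the left then have elevation greater than $-\lambda>-e$, as required.

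Let $S$ be the largest absolute slope used so far. A step with $e<0$ does not increase $S$. If $e\ge0$, then $P$ is a lowest remaining point, so its height is below $H_i$. By (a), there are at most $KH_i$ such steps.

Every earlier line passes through or below $P$. Hence any point of elevation greater than $S$ is above all earlier lines and still remains. Condition (b) with $r=\lceil S\rceil$ gives $e\le S+2K$. By induction,
$$S\le1+2K^2H_i\le3K^2H_i\le H$$
throughout the phase, so (b) stays applicable.

Each line of this phase passes through or below a point of height less than $H_i$. Within the strip it therefore stays below height $4K^2H_i\le H_{i+1}-K$. By (a), one of the $K$ bands just below $H_{i+1}$ is good. We take its line as the top of the block, and let $Q$ be the assigned point on it. All leaves made so far lie in the block.

*Second phase.* Let $F$ be the set of points still assigned to the unfinished part of the block. Their heights lie in $[H_i,H_{i+1}]$. By (c), any line through two of them has absolute slope at most $H^4$.

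The bottom pivot $P$ lies on the lower convex hull of $F$, and $Q$ lies on the upper hull. If $|F|\ge3$, the segment $PQ$ cannot be an edge of both hulls. So the lower hull has an edge $PR$ with $R\ne Q$, or the upper hull has an edge $QR$ with $R\ne P$. In the first case, cut along $PR$, give the lower part to $P$, and make $R$ the bottom pivot. The second case is symmetric.

When only $P$ and $Q$ remain, cut along $PQ$. Give the lower part to $P$ and the upper part to $Q$. In both phases, each leaf lies between the old and the new line through its point. ∎

*Proof of Theorem 3.* Let $h=1/\lceil n^{1/(d+2)}\rceil$ and $w=h^3$, and draw $a$ uniformly from $[0,1]$. Cut $x_2,\dots,x_d$ at the multiples of $h$, forming $h^{1-d}$ columns. In a column with $\beta\le x_2\le\beta+h$, project the data to
$$s=\frac{x_2-\beta}h,\qquad t=\frac{x_1+a(x_2-\beta)}w.$$
Lines in this plane are two-coordinate cuts. The projected points are almost surely in general position.

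*Poisson comparison.* A column has probability $\pi\le1/2$. Compare its data with a Poisson process of the same mean measure. On configurations of $r$ points, the likelihood ratio is
$$\frac{\mathbb P(\mathrm{Poi}(n(1-\pi))=n-r)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.$$
So, at the cost of a constant, we may bound nonnegative functions of one column's data under the Poisson law. Given $a$, the projected intensity lies between two positive constants on $h\le wt\le1$, because $nwh^{d-1}\asymp1$. Bands in this range are good independently, each with probability at least $c$.

*Admissible heights.* For each band $b$ with $\eta/2\le wb\le1-\eta/2$, let $G_b$ be its least admissible $H\le\eta/(8w)$. Set $G_b=\infty$ if there is none. For a candidate $H$ in this range, we bound the three failure probabilities.

- Condition (a) fails with probability at most $CHe^{-cK}$.
- In (b), the wedge towards the farther wall has area at least $K/8$ and stays within $3H$ bands of $b$. By the Mecke formula, (b) fails with probability at most $CH^2e^{-cK}$.
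- In (c), each of the $N$ disjoint height intervals contains a close pair with probability at most $CH^2\cdot H^{-3}$. By independence, (c) fails with probability at most $CH^{-N}$.

Consecutive candidates have bounded ratio. Hence $\mathbb P(G_b>y)\le Cy^{-N}$ for $1\le y\le\eta/(8w)$. Since $N>2p+1$,
$$\mathbb E[G_b^{2p+1};G_b<\infty]\le C,\qquad\mathbb P(G_b=\infty)\le Cw^N.\tag{6}$$

*The tree.* Declare failure if, in some column, some $G_b$ is infinite or no good band lies within $\eta/2\le wt\le\eta$. By (6), failure has probability at most $Ch^{1-d}w^{N-1}\le Ch^p$. On failure, use any axis-aligned tree with one datapoint per leaf.

Otherwise, start each column at such a good band. Stack blocks from Lemma 5, taking $H=G_b$ for the block that starts at band $b$, until $wb>1-\eta/2$. Each good line that is used gives one point to each side. The blocks cover all queries in the column, since these satisfy $\eta\le wt\le1-\eta+h$.

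Every oblique cut passes through two points assigned to opposite sides. Rotate it slightly about their midpoint, so that both lie strictly on their assigned sides. Small enough rotations preserve the routing of all other datapoints, and change the leaf only for a set of queries of probability at most $h^p$. The two end pieces of each column are nonempty, and we finish them with axis-aligned cuts.

*The risk.* Apart from failure and these exceptional queries, (5) gives $\alpha\le(w/h)G_b^4=h^2G_b^4$ in the block starting at $b$. That block has query probability at most $Cwh^{d-1}G_b$. We sum over all columns and all candidate bands, whether or not a block starts there. By (6),
$$\mathbb E\alpha^{p/2}\le Ch^p+C\,h^{1-d}w^{-1}\cdot wh^{d-1}\cdot h^p\le Ch^p.$$

If there is no failure, then $|Z_i|\le h$ for $i\ge2$. If also $\alpha<1$, then $|Z_1|\le2h$. Since $\mathbb P(\alpha=1)\le\mathbb E\alpha^{p/2}$ and $|Z|\le\sqrt d$, we get $\mathbb E|Z|^p\le Ch^p$. Lemma 4 with $k=2$ completes the proof. ∎

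## E Proof of Proposition 1

The BSP-Tree process is a STIT process. At time $t$, the block containing a fixed point therefore has expected diameter at most $C/t$, and the cube has at most $C(1+t)^d$ blocks in expectation (O'Reilly and Tran, 2024).

For any $\pi\in[0,1]$,
$$\pi\,\mathbb P(\mathrm{Bin}(n,\pi)\le m)\le\frac{m+1}{n+1}.$$
Summing over blocks shows that the block of $X$ holds at most $m$ datapoints with probability at most $C(1+t)^d/n$. Take $t=cn^{1/d}\le\tau_n$, with $c$ small enough that this probability is at most $1/4$.

By (P) and Markov's inequality, $\mathbb P(|Z|\le Cn^{-1/d})\ge1/2$. The Cauchy–Schwarz inequality gives $\int q^2\ge cn$, and Lemma 2 gives $\mathcal R_2\ge c$. ∎
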